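# Freezing Stochastic Policies for Deterministic Steady-State Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Steady-state policy synthesis takes polynomial time for stochastic policies and is **NP-hard** for deterministic ones. We ask what happens if a recurrent stochastic policy is run in steady state and then *frozen*, so that each state keeps the action it played last. The frozen policy always has a single closed class, possibly with transient states, and its expected steady state is exactly the original one. We bound its expected largest additive error on $m$ labels or $[0,1]$-valued rewards by $6\sqrt{H\kappa\log(4m/\kappa)}$. The bias span $H$ and looping rate $\kappa$ are those of the stochastic policy alone. With sufficiently many labels, no deterministic policy does better in the worst case, up to a constant. We then consider random $n$-state decision processes with fixed numbers of actions and of successors per action, both at least two, and transition probabilities bounded below. With high probability, every steady state is matched to within $n^{-c}\sqrt{\log 2m}$, on any $m$ labels and rewards, by a deterministic policy with a single closed class. Such a policy can be found in expected polynomial time.

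## 1 Introduction

The Steady-State Policy Synthesis (SSPS) problem of [Velasquez, 2019] asks for a policy in a Markov Decision Process (MDP) that maximizes average reward while spending prescribed fractions of time in labeled sets of states. The induced chain must be recurrent, so that these fractions do not depend on the initial state. Velasquez finds stochastic policies by linear programming, proves the deterministic variant **NP-hard**, and tests the linear program on sparse random MDPs.

An agent executing the stochastic solution has a deterministic policy at hand: the table of actions it most recently played. How well would this table meet the specifications if the agent stopped randomizing and kept it forever?

Full recurrence cannot be expected, because in a deterministic MDP a deterministic recurrent policy is a Hamiltonian cycle. We ask instead for a *unichain* policy, which has one closed class and possibly some transient states. Its steady state is still independent of the initial state.

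Our answer has three parts. First, the frozen policy is always unichain and unbiased, and its error is small when the original trajectory closes loops slowly compared with the time its averages take to settle (Theorems 1 and 2). Nothing is assumed about the other policies of the MDP. Second, the error bound is optimal when there are many labels. Up to its logarithmic factor, it is also **NP-hard** to beat when an exact deterministic solution exists (Theorem 3). Third, in sparse random MDPs with at least two successors per action and probabilities bounded below, *every* steady state can be frozen accurately after a small perturbation (Theorem 4). On these MDPs, randomization is worth only a vanishing additive amount, even when labels and rewards are chosen adversarially.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 defines freezing, Section 5 proves the error bound, and Section 6 gives the lower bounds. Section 7 treats random instances. Sections 8 and 9 discuss limitations and conclude.

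## 2 Preliminaries

Let $\mathcal M=(S,A,T,R)$ be a finite MDP with $n$ states. All policies are stationary, and $T_\pi$ is the transition matrix induced by $\pi$. Algorithmic statements assume rational data.

**Definition 1 (Recurrent and Unichain Policies).** *A policy $\pi$ is recurrent if $T_\pi$ is irreducible, and unichain if $T_\pi$ has exactly one closed communicating class. In both cases it has a unique steady-state distribution $\mu_\pi$. We write $x_\pi(s,a)=\mu_\pi(s)\pi(a|s)$.*

**Definition 2 (Occupancy Polytope).** *The polytope $\mathcal X$ consists of the probability distributions $x$ on state-action pairs that are balanced, meaning that*
$$\sum_{s,a}x(s,a)T(s'|s,a)=\sum_a x(s',a)\qquad\forall s'\in S.$$

This is the feasible region of program (6) in [Velasquez, 2019]. It contains every steady state of every policy.

**Definition 3 (Tests and Error).** *A test is a function $f$ from state-action pairs to $[0,1]$, and $x(f)=\sum_{s,a}x(s,a)f(s,a)$. Given tests $f_1,\dots,f_m$, the error of a unichain policy $\sigma$ with respect to $x\in\mathcal X$ is*
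$$\operatorname{err}(\sigma,x)=\max_i|x_\sigma(f_i)-x(f_i)|.$$

Indicators of labels are tests, and so is the reward after rescaling.

**Definition 4 (Bias Span).** *For a recurrent policy $\pi$, the bias of $f_i$ is the solution, unique up to an additive constant, of*
$$h_i(s)=\sum_a\pi(a|s)\Big[f_i(s,a)-x_\pi(f_i)+\sum_{s'}T(s'|s,a)h_i(s')\Big].\tag{1}$$
*The bias span is $H=\max\{1,\ \max_i(\max h_i-\min h_i)\}$.*

The bias span is controlled by flows. The *conductance* $\Phi$ of $\pi$ is the minimum, over nonempty $U\subsetneq S$, of the steady-state flow out of $U$ divided by $\min\{\mu_\pi(U),1-\mu_\pi(U)\}$. By balance, the flow out of $U$ equals the flow into $U$.

**Lemma 1.** *If $\pi$ is recurrent and $\mu_{\min}=\min_s\mu_\pi(s)$, then $H\le(4+2\log(1/\mu_{\min}))/\Phi^2$.*

*Proof.* The average of $T_\pi$ and its time reversal is reversible and has conductance $\Phi$. Cheeger's inequality [Lawler and Sokal, 1988] therefore gives $\langle u,(I-T_\pi)u\rangle\ge\frac12\Phi^2\|u\|^2$ for mean-zero $u\in L^2(\mu_\pi)$. Put $u_0(s)=\sum_a\pi(a|s)f_i(s,a)-x_\pi(f_i)$ and $u_t=e^{t(T_\pi-I)}u_0$. Then
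$$\|u_t\|_\infty\le\min\{1,\ \mu_{\min}^{-1/2}e^{-t\Phi^2/2}\}.$$
The function $\int_0^\infty u_t\,dt$ solves (1), and its absolute value is at most $(2+\log(1/\mu_{\min}))/\Phi^2$. □

## 3 Related Work

Steady-state control was studied for ergodic MDPs in [Akshay *et al.*, 2013], and SSPS was extended to multichain MDPs in [Atia *et al.*, 2021]. Both use stochastic policies. Deterministic policies are synthesized by integer programming in [Velasquez *et al.*, 2022; 2023]. Those methods are exact but have no polynomial time bound.

In a unichain MDP with $m$ constraints, some optimal stationary policy randomizes in at most $m$ states, and history-dependent policies can avoid randomizing [Ross, 1989]. Occupancy measures can also be written as mixtures of deterministic ones [Derman, 1970; Feinberg and Rothblum, 2012], although no component need be close to the mixture. Deterministic policies suffice exactly in atomless MDPs that are discounted or uniformly absorbing [Feinberg and Piunovskiy, 2019]. We are not aware of an earlier quantitative guarantee for undiscounted steady states whose hypotheses concern only one stochastic policy.

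Two of our tools are classical. The chain of last exits underlies a proof of the Markov chain tree theorem [Anantharam and Tsoucas, 1989] and the spanning tree algorithm of [Aldous, 1990; Broder, 1989]. Theorem 1 adapts it to actions. The rates of erased cycles in Lemma 2 go back to [Qian and Qian, 1982], and the looping rate of undirected graphs is studied in [Levine and Peres, 2014; Kassel and Wilson, 2016]. We include short proofs of both tools. The main new results are Theorems 2–4.

## 4 Frozen Policies

Consider two states, each with the actions *stay* and *switch*. Let $\pi$ switch with probability $1/4$ in $s_1$ and $1/2$ in $s_2$, so that $\mu_\pi(s_1)=2/3$. If each state draws a permanent action independently, then with probability $3/8$ both stay and the steady state is not unique. Discarding this outcome gives $s_1$ the wrong expected frequency, $7/10$.

Now run $\pi$ and keep the last actions. Both cannot be *stay*, since the agent has left one of the states. By (2) below, the tables (stay, switch), (switch, stay) and (switch, switch) have probabilities $1/2$, $1/6$ and $1/3$. They give $s_1$ the frequencies $1$, $0$ and $1/2$, with mean exactly $2/3$.

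**Definition 5 (Frozen Policy).** *Let $\pi$ be recurrent, and let $(X_t)_{t\in\mathbb Z}$ be a steady-state trajectory of $\pi$. The frozen policy $\sigma$ assigns to each state the last action played there before time $0$.*

A *transition* is a triple $e=(s,a,s')$ of positive weight $w(e)=\pi(a|s)T(s'|s,a)$. A *configuration* $\omega$ selects one transition $\omega(s)$ out of every state so that the resulting digraph has exactly one cycle $C(\omega)$. Its weight is $w(\omega)=\prod_s w(\omega(s))$.

A *rooted configuration* is a pair $(\omega,v)$ with $v$ on $C(\omega)$. Equivalently, the transitions out of the other states form a tree directed toward $v$, and $\omega(v)$ is arbitrary. Let $Z(\pi)$ be the total weight of all rooted configurations. For a cycle $C$, let $x_C$ be the uniform distribution on its state-action pairs.

**Theorem 1.** *Let $\pi$ be recurrent, and let $\omega_0$ record the last transition out of each state before time $0$. Then $(\omega_0,X_0)$ is a rooted configuration, with*
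$$\Pr(\omega_0=\omega,\ X_0=v)=w(\omega)/Z(\pi).\tag{2}$$
*The frozen policy $\sigma$ is unichain and can be sampled in expected polynomial time. With $C=C(\omega_0)$, it satisfies*
$$x_\sigma=\mathbb E[x_C\mid\sigma],\qquad \mathbb E\,x_\sigma=x_\pi.\tag{3}$$

*Proof.* Define a Markov chain on rooted configurations. From $(\omega,v)$, draw $e=(v,a,v')$ with probability $w(e)$, replace $\omega(v)$ by $e$, and move the root to $v'$. The new cycle contains $e$, so the result is a rooted configuration.

The predecessors of $(\omega',v')$ are the pairs $(\omega,v)$ in which $v$ immediately precedes $v'$ on $C(\omega')$ and $\omega$ agrees with $\omega'$ away from $v$. Summing $w(\omega)w(\omega'(v))$ over them gives $w(\omega')$. Hence the distribution (2) is invariant. This computation does not use recurrence.

Take a stationary version $(\omega_t,X_t)_{t\in\mathbb Z}$ of this chain. Its root follows a steady-state trajectory of $\pi$. By recurrence, every state is almost surely visited before time $0$, so $\omega_0$ records the last transitions. This proves (2).

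Under $\sigma$, every state can reach $C$, so $\sigma$ is unichain. Conditioning on $\sigma$ fixes the factor $\prod_s\pi(\sigma(s)|s)$ of $w(\omega)$. What remains is the distribution (2) for the policy $\sigma$. By its invariance, the conditional law of $X_0$ is stationary for $T_\sigma$, so it equals $\mu_\sigma$. Thus $x_\sigma$ is the conditional law of $(X_0,\sigma(X_0))$ given $\sigma$.

Given $\omega_0$, the root is uniform on $C$, which yields the first identity in (3). Given $X_0=v$, the transition $\omega_0(v)$ has law $w(\cdot)$. So $(X_0,\sigma(X_0))$ has law $x_\pi$, which yields the second.

Finally, by the matrix-tree theorem, $Z(\pi)$ is the sum of the principal minors of order $n-1$ of $I-T_\pi$. By (2), the probability that $\sigma$ selects $a_1,\dots,a_j$ in distinct states $s_1,\dots,s_j$ is
$$\frac{Z(\pi')}{Z(\pi)}\prod_{i\le j}\pi(a_i|s_i),$$
where $\pi'$ is $\pi$ with these actions fixed. We can therefore sample $\sigma$ one state at a time. □

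## 5 Loop Erasure and Steady-State Specifications

Unbiasedness does not make an individual frozen policy accurate, as the example shows. By (3), however, it suffices to control the single cycle $C$. This avoids any analysis of how the frozen policy mixes.

**Definition 6 (Looping Rate).** *The looping rate of a recurrent policy is $\kappa=\mathbb E[1/|C|]$, where $C=C(\omega_0)$. Note that $1/n\le\kappa\le1$.*

To explain the name, fix a state $o$ and let $\gamma_t$ be the simple path from $o$ to $X_t$ in $\omega_t$. Let $e_t$ be the transition from $X_t$ to $X_{t+1}$. If $X_{t+1}\notin\gamma_t$, then $\gamma_{t+1}$ is $\gamma_t$ followed by $e_t$. Otherwise $e_t$ closes a cycle with a final segment of $\gamma_t$, and $\gamma_{t+1}$ is obtained by *erasing* that cycle.

**Lemma 2.** *Let $\Psi$ be a function of cycles. The expected value of $\Psi$ on the cycle erased in a given step, counted as zero if there is none, is $\mathbb E[\Psi(C)/|C|]$. In particular, a step erases $\kappa$ cycles and one transition in expectation.*

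*Proof.* If $e_t$ closes a cycle, that cycle is $C(\omega_{t+1})$, and $X_{t+1}$ is the state at which the path from $o$ in $\omega_{t+1}$ first meets it. Otherwise $X_t$, which also lies on $C(\omega_{t+1})$, comes earlier on that path. So an erasure occurs exactly when $X_{t+1}$ is the first meeting point. Given $\omega_{t+1}$, this has probability $1/|C(\omega_{t+1})|$ by (2). □

**Theorem 2.** *For every MDP, every recurrent policy $\pi$ and all tests $f_1,\dots,f_m$, the frozen policy satisfies*
$$\mathbb E\operatorname{err}(\sigma,x_\pi)\le6\sqrt{H\kappa\log(4m/\kappa)}.\tag{4}$$

*Proof.* For $e=(s,a,s')$, put $g_i(e)=f_i(s,a)-x_\pi(f_i)\in[-1,1]$. For a sequence $I$ of transitions, put $G(I)=\max_i|\sum_{e\in I}g_i(e)|$. By (3) and Jensen's inequality,
$$\mathbb E\operatorname{err}(\sigma,x_\pi)\le\mathbb E[G(C)/|C|].\tag{5}$$

*Cutting the trajectory.* Consider the cycles erased during $e_0,\dots,e_{N-1}$. Cut this sequence just before the first transition and just after the last transition of each erased cycle. This gives $J$ intervals, with $\mathbb EJ\le2\kappa N+1$ by Lemma 2.

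Suppose there is no cut between $e_{t-1}$ and $e_t$. Then $e_{t-1}$ closed no cycle, so $e_t$ was appended directly after it. Erasures remove final segments, and $e_t$ is not the first transition of an erased cycle. Hence these two transitions are erased together or both survive. It follows that each interval lies in one erased cycle or in $\gamma_N$.

The erased cycles also contain at most $n$ transitions from $\gamma_0$. Let $W$ be the sum of $G$ over the $J$ intervals. The triangle inequality and Lemma 2 give
$$N\,\mathbb E[G(C)/|C|]\le\mathbb EW+n.\tag{6}$$

*A fixed interval.* We claim that, for $g\in\{\pm g_1,\dots,\pm g_m\}$, $\lambda>0$ and every state $s$,
$$\mathbb E\big[e^{\lambda(g(e_0)+\dots+g(e_{t-1}))}\mid X_0=s\big]\le2e^{3\lambda^2Ht}.\tag{7}$$
For $\lambda>1/H$ this follows from $|g|\le1$. Otherwise, shift the corresponding bias $h=\pm h_i$ to take values in $[0,H]$, and put $\psi=1+\lambda h\in[1,2]$. Using $e^{\lambda g}\le1+\lambda g+\lambda^2$ and (1),
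$$\mathbb E[e^{\lambda g(e_0)}\psi(X_1)\mid X_0=s]\le\psi(s)+\lambda^2H+2\lambda^2\le e^{3\lambda^2H}\psi(s).$$
Iterating proves (7).

*All possible cuts.* The cuts depend on the trajectory, so we sum over all of them. Put $z=\kappa/(4m)$ and
$$Y=\sum z^{j}\exp\Big(\lambda\sum_{l=1}^{j}\sum_{t\in I_l}g^{(l)}(e_t)\Big).$$
The outer sum is over all $j$, all partitions of $\{0,\dots,N-1\}$ into intervals $I_1,\dots,I_j$, and all choices of $g^{(l)}\in\{\pm g_1,\dots,\pm g_m\}$. By (7) and the Markov property,
$$\mathbb EY\le e^{3\lambda^2HN}\sum_{j\ge1}\binom{N-1}{j-1}(4mz)^j\le e^{(3\lambda^2H+\kappa)N}.$$
One term of $Y$ equals $z^Je^{\lambda W}$. Since $\mathbb E\log Y\le\log\mathbb EY$,
$$\lambda\,\mathbb EW\le(2\kappa N+1)\log(4m/\kappa)+(3\lambda^2H+\kappa)N.$$
Combine this with (5) and (6), let $N\to\infty$, and use $\log(4m/\kappa)>1$. We obtain
$$\mathbb E\operatorname{err}(\sigma,x_\pi)\le\frac{3\kappa\log(4m/\kappa)}{\lambda}+3\lambda H.$$
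Optimizing $\lambda$ gives (4). □

The looping rate is small when the chain spreads out before it returns.

**Lemma 3.** *If $j\ge1$ and every entry of $T_\pi^{\,j}$ is at most $\delta\le1$, then*
$$\kappa\le\Pr(X_j\in\{X_1,\dots,X_{j-1}\})+3\sqrt{j\delta}.$$

*Proof.* The transition $e_{j-1}$ closes a cycle with probability $\kappa$. The path $\gamma_{j-1}$ is an initial segment of $\gamma_0$ followed by states among $X_1,\dots,X_{j-1}$. So if $e_{j-1}$ closes a cycle and $X_j\notin\{X_1,\dots,X_{j-1}\}$, then $\gamma_j$ is the initial segment of $\gamma_0$ ending at $X_j$.

In that case, for any integer $M\ge1$, either $X_j$ is among the last $M$ states of $\gamma_0$, or at least $M$ transitions were erased in these $j$ steps. The first event has probability at most $M\delta$ by the Markov property. The second has probability at most $j/M$ by Lemma 2. Take $M=\lceil\sqrt{j/\delta}\rceil$. □

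For example, $\kappa\le3\sqrt\delta$ whenever all entries of $T_\pi$ are at most $\delta$.

## 6 Complexity

The error of a unichain policy can be computed by solving a linear system. Keeping the best of several samples and applying Markov's inequality gives an algorithm.

**Corollary 1.** *Given a recurrent policy $\pi$, $m$ tests and an integer $t$, one can compute a deterministic unichain policy whose error is at most $12\sqrt{H\kappa\log(4m/\kappa)}$ with probability at least $1-2^{-t}$. The expected time is polynomial in $t$ and the input size.*

We show that this guarantee is essentially optimal by a reduction from discrepancy.

**Definition 7 (Discrepancy).** *The discrepancy of sets $V_1,\dots,V_m\subseteq\{1,\dots,r\}$ is $\min_{\chi\in\{\pm1\}^r}\max_i|\sum_{j\in V_i}\chi_j|$.*

For some absolute constant $c_0>0$, it is **NP-hard** to distinguish discrepancy $0$ from discrepancy at least $c_0\sqrt r$ [Charikar *et al.*, 2011].

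**Theorem 3.** *There is an absolute constant $c>0$ for which the following hold, even for deterministic MDPs in which every policy is unichain.*

*(a) Let $\ell\ge2$ be even, let $r$ be sufficiently large, and suppose $r^2(\ell+1)^2\le m\le2^r$. There are an MDP, $m$ labels and a recurrent policy $\pi$, with $\ell/2\le H\le2\ell$ and $\kappa=1/(r(\ell+1))$, such that every deterministic policy $\sigma$ has $\operatorname{err}(\sigma,x_\pi)\ge c\sqrt{H\kappa\log(4m/\kappa)}$.*

*(b) Given an MDP, labels and a recurrent policy, it is **NP-hard** to distinguish whether some deterministic policy has error $0$ or all have error at least $c\sqrt{H\kappa}$.*

*Proof.* Given sets $V_1,\dots,V_m$, arrange states $u_1,\dots,u_r$ in a ring. State $u_j$ has two actions, $+$ and $-$. Each leads to the next ring state through its own path of $\ell$ intermediate states. Let $\pi$ choose uniformly between them. Every cycle has length $r(\ell+1)$ and contains $u_1$. Thus every policy is unichain and $\kappa=1/(r(\ell+1))$.

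If $j\in V_i$, put the whole $+$ path of $u_j$ in label $L_i$. Otherwise put half of each of its two paths in $L_i$. Between consecutive ring states, $\pi$ visits $L_i$ exactly $\ell/2$ times in expectation. Each bias can therefore be taken to vanish on the ring, and it then has absolute value at most $\ell$. At the start of a fully labeled path it is at least $\ell/2$. In particular, $H\kappa\le2/r$.

A deterministic policy is a sign vector $\chi$. Its error is
$$\frac{\ell}{2r(\ell+1)}\max_i\Big|\sum_{j\in V_i}\chi_j\Big|,\tag{8}$$
and the leading factor is at least $1/(3r)$. Taking $\ell=2$ proves (b).

For (a), we use the standard random set system (see [Spencer, 1985]). Choose the $V_i$ independently and uniformly. For fixed $\chi$, each sum in (8) is a translate of a $\mathrm{Binomial}(r,1/2)$ variable. For $t\le r/8$, its absolute value is therefore at least $t$ with probability at least $c_1e^{-c_2t^2/r}$, where $c_1,c_2$ are absolute constants.

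Take $t=c_3\sqrt{r\log m}$, with $c_3$ so small that $t\le r/8$ and this probability is at least $c_1m^{-1/4}$. The discrepancy is below $t$ with probability at most $2^r\exp(-c_1m^{3/4})$, which is less than $1$ because $m\ge r^2$. Hence some system makes (8) at least $\frac{c_3}{3}\sqrt{(\log m)/r}$ for every $\chi$. Since $m\ge\kappa^{-2}$, we have $H\kappa\log(4m/\kappa)=O((\log m)/r)$. This proves (a). □

## 7 Random Instances

The experiments in [Velasquez, 2019] use four actions per state and two random successors per action. We analyze this kind of transition structure.

**Definition 8 (Sparse Random MDP).** *Fix integers $k,b\ge2$ and a number $0<p\le1/b$. Each state has $k$ actions, and each action has $b$ slots. Every slot points to an independent uniformly random state, its head. The slots form a digraph $\mathcal G$ of out-degree $d=kb$. An MDP on $\mathcal G$ assigns probabilities to the slots, each at least $p$, that sum to one within each action.*

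In this section, constants may depend on $k,b,p$. "With high probability" means with probability tending to $1$ as $n\to\infty$.

**Theorem 4.** *There is $c>0$ such that, with high probability, $\mathcal G$ has the following property. For every MDP on $\mathcal G$, every $x\in\mathcal X$ and all tests $f_1,\dots,f_m$, there is a deterministic unichain policy $\sigma$ with*
$$\operatorname{err}(\sigma,x)\le n^{-c}\sqrt{\log 2m}.$$
*It can be found in expected polynomial time.*

The probabilities, the target and the tests may all be chosen after seeing $\mathcal G$, and the target may have several closed classes. We therefore need bounds that hold for all policies at once.

Let $\nu\in(0,1)$ solve $\nu=1-e^{-d\nu}$. We use the following known fact [Cai and Devroye, 2017, Theorem 1 and Lemma 2 of the full version; Addario-Berry *et al.*, 2020, Theorem 1.1].

**(G1)** With high probability, $\mathcal G$ has a closed, strongly connected set $K$ that is reachable from every state. It has diameter $O(\log n)$ and at most $\nu n+n^{2/3}$ states. At most $n^{2/3}$ states outside $K$ lie on cycles.

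**Lemma 4.** *Let $D=2d+4$ and fix $\rho\in(0,1)$. There is a constant $J$ such that the following hold with high probability.*

**(G2)** *Every nonempty $W\subsetneq S$ spans at most $|W|+D|W|/\log(n/|W|)$ slots.*

**(G3)** *At most $n^{2/3}$ states lie on cycles of length at most $\frac12\log_dn$.*

**(G4)** *If $V,U\subseteq K$ each have at least $\rho n$ states, there is a path of length at most $J$ from $V$ to $U$.*

*Proof.* For (G2), fix a size $w$, put $L=\log(n/w)$, and let $z$ be the least integer exceeding $Dw/L$. The probability that some set of size $w$ spans at least $w+z$ slots is at most
$$\binom nw2^{dw}(w/n)^{w+z}\le(e2^d)^we^{-zL}\le e^{-w}\sqrt{w/n}.$$
The last step uses $zL\ge(Dw+L)/2$. The sum over $w$ tends to zero.

For (G3), the expected number of states on cycles of length $j$ is at most $d^j$. The expected total is at most $2\sqrt n$, and Markov's inequality applies.

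For (G4), put $\rho_0=e^{-D}/2$. A set $W$ of at most $\rho_0n$ states at least doubles when its out-neighbors are added. Otherwise the enlarged set would span $d|W|\ge4|W|$ slots on fewer than $2|W|$ states, contrary to (G2).

Let $2\Delta>0$ be the minimum of $1-e^{-du}-u$ on $[\rho_0,\nu-\rho/2]$. Run breadth-first search from a fixed set, revealing slots as needed. The revealed heads are independent and uniform, and we extend this sequence if the search stops. By the bounded differences inequality, except with probability $ne^{-2\Delta^2n/d}$, the first $dt$ heads contain at least $n(1-e^{-dt/n})-\Delta n$ distinct states for every $t\le n$.

Choose a constant $\xi\le\rho$ small enough that, by a union bound, this holds with high probability for all starting sets of size $\lceil\xi n\rceil$. The forward ball around any such set doubles at each step until it exceeds $\rho_0n$ states. It then gains at least $\Delta n$ states per step until it exceeds $(\nu-\rho/2)n$. This takes at most a constant number $J$ of steps. If the starting set lies in $V$, the ball lies in $K$, and it meets $U$ by the size bound in (G1). □

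The next lemma says that no nearly balanced flow can concentrate on a small set. For any probability distribution $x$ on state-action pairs, let $\mu$ be its state marginal. A slot of $(s,a)$ carries flow $x(s,a)$ times its probability. Define the *imbalance*
$$\iota=\sum_s\big(\mu(s)-\text{flow into }s\big)_+ .$$

**Lemma 5.** *There are constants $\alpha\in(0,1)$ and $B$ such that (G2) implies the following for every MDP on $\mathcal G$.*

*(a) For every such $x$ and every $U\subseteq S$,*
$$\mu(U)\le B\big[(|U|/n)^\alpha+\iota\log(1+|U|)\big].$$

*(b) For some $j\le\frac12\log_dn$ and every policy $\pi$, all entries of $T_\pi^{\,j}$ are $O(n^{-\alpha}\log n)$.*

*Proof.* Every slot has probability at most $q=1-p$. Choose $\beta\in(0,1/2]$ with $\theta=q(1+\beta)<1$. Put $\eta=\beta/(10D)$ and $\alpha=\eta\log(1/q)$.

Let $U$ have size $u\ge1$, and put $L=\log(n/u)$ and $j=\lfloor\eta L\rfloor$. Write $\operatorname{dist}(s)$ for the directed distance from $s$ to $U$. For each state with $1\le\operatorname{dist}(s)\le j$, choose a *parent slot* leading one step closer to $U$. Call a slot *extra* if it is not a parent slot and its head has distance less than $j$.

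*There are at most $(1+\beta)u$ extra slots.* Otherwise $j\ge1$, and we can select $\lfloor(1+\beta)u\rfloor+1\le2u$ of them. Let $W$ consist of $U$ and the parent paths from both ends of the selected slots. Then $|W|\le5ju$. Counting parent slots and selected slots shows that $W$ spans more than $|W|+\beta u$ slots. But $\log(n/|W|)\ge L-5j\ge L/2$, so (G2) allows at most $|W|+10D\eta u=|W|+\beta u$. This is a contradiction.

For (b), take $U=\{v\}$, so that $j=\lfloor\eta\log n\rfloor\le\frac12\log_dn$ and at most one slot is extra. A walk of length $j$ ending at $v$ uses only parent slots and the extra slot. There is at most one parent path between two given states. Given its start, the walk is therefore determined by how often it uses the extra slot. Each entry of $T_\pi^{\,j}$ is thus at most $(j+1)q^j=O(n^{-\alpha}\log n)$.

For (a), let $\varphi(s)=q^{\operatorname{dist}(s)}$ if $\operatorname{dist}(s)<j$, and $\varphi(s)=0$ otherwise. Since $0\le\varphi\le1$,
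$$\sum_s\mu(s)\varphi(s)\le\iota+\sum_{\text{slots }e}\operatorname{flow}(e)\,\varphi(\operatorname{head}(e)).$$
The parent slot of $s$ contributes at most $\mu(s)q^{\operatorname{dist}(s)}$ on the right. The extra slots at $s$ contribute at most $\mu(s)\zeta(s)$, where $\zeta(s)$ is the smaller of $1$ and $q$ times their number. Canceling the terms at distances $1,\dots,j-1$ gives
$$\mu(U)\le q^j+\iota+\sum_s\mu(s)\zeta(s),\qquad\sum_s\zeta(s)\le\theta u.\tag{9}$$
This also holds trivially when $j=0$.

Put $F(t)=(t/n)^\alpha+\iota\log(1+t)$. Choose a nonempty $U$ maximizing $\mu(U)/F(|U|)$, and call the maximum $B_*$. Since $F$ is increasing and concave, with $F(0)=0$,
$$\sum_s\mu(s)\zeta(s)=\int_0^1\mu\{\zeta>t\}\,dt\le B_*\int_0^1F(|\{\zeta>t\}|)\,dt\le B_*F(\theta u).$$
Thus (9) gives $B_*(F(u)-F(\theta u))\le q^{-1}(u/n)^\alpha+\iota$. On the other hand, since $u\ge1$,
$$F(u)-F(\theta u)\ge(1-\theta^\alpha)(u/n)^\alpha+\iota\log\frac2{1+\theta}.$$
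Hence $B_*$ is bounded by a constant. □

*Proof of Theorem 4.* Fix $\rho$ with $B\rho^\alpha\le1/4$. Assume that (G1)–(G4) hold and that $n$ is large.

*Restricting to $K$.* No flow leaves $K$, so by balance none enters it. The restriction of $x$ to $S\setminus K$ is therefore balanced, and it is supported on states that lie on cycles. If it were nonzero, normalizing it would put mass $1$ on at most $n^{2/3}$ states. This contradicts Lemma 5(a) with $\iota=0$. So $x$ is supported on $K$.

*Perturbing the target.* Let $x^0$ be the occupancy measure of the policy that chooses actions uniformly on $K$, and let $\mu^0$ be its marginal. Put
$$x'=(1-\varepsilon)x+\varepsilon x^0,\qquad\varepsilon=1/\lceil n^{\alpha/12}\rceil.$$
The policy $\pi(a|s)\propto x'(s,a)$ is recurrent on $K$, and $x_\pi=x'$. Some state has $\mu^0$-mass at least $1/n$, and $K$ has diameter $O(\log n)$. Every state of $K$ therefore has $\mu_\pi$-mass at least $\varepsilon n^{-1}(p/k)^{O(\log n)}=n^{-O(1)}$.

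*Bounding $H$.* Consider a partition of $K$ into nonempty sets $U$ and $V$. Suppose first that one side, say $U$, has at most $\rho n$ states. Restrict $x'$ to $U$ and normalize it. Its imbalance $\iota$ is the flow from $V$ to $U$ divided by $\mu_\pi(U)$. Lemma 5(a) gives $1\le\frac14+B\iota\log(1+n)$, so this ratio is $\Omega(1/\log n)$.

Now suppose both sides have more than $\rho n$ states, and name them so that $\mu^0(V)\ge1/2$. By (G4), fewer than $\rho n$ states of $K$ have distance greater than $J$ to $U$. By Lemma 5(a), they have $\mu^0$-mass at most $1/4$. A steady-state trajectory of the uniform policy therefore starts in $V$ and enters $U$ within $J$ steps with probability at least $\frac14(p/k)^J$. The flow of $x^0$ across the cut is thus at least $(p/k)^J/(4J)$, and that of $x'$ is $\Omega(\varepsilon)$.

It follows that $\Phi=\Omega(\varepsilon)$. Lemma 1 gives $H=O(n^{\alpha/6}\log n)$.

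*Bounding $\kappa$.* Take $j$ from Lemma 5(b). If $X_j\in\{X_1,\dots,X_{j-1}\}$, then $X_j$ lies on a cycle of length less than $j$. By (G3) and Lemma 5(a), this has probability at most $Bn^{-\alpha/3}$. Lemma 3 now gives $\kappa=O(n^{-\alpha/3})$.

*Freezing.* Freeze $\pi$ on $K$. At each state outside $K$, choose an action with a slot leading closer to $K$. The resulting policy $\sigma$ is unichain. By Theorem 2 and $\kappa\ge1/n$,
$$\mathbb E\operatorname{err}(\sigma,x)\le\varepsilon+6\sqrt{H\kappa\log(4mn)}=O\big(n^{-\alpha/12}\log n\,\sqrt{\log 2m}\big).$$
With $c=\alpha/13$, each sample meets the required bound with probability at least $1/2$. We resample until one does. □

To apply Theorem 4 to SSPS, maximize the reward over $\mathcal X$ subject to the specifications, and take the labels and the rescaled reward as the $m$ tests. Whenever this linear program is feasible, we obtain a deterministic unichain policy that misses each specification, and the optimal reward, by at most $n^{-c}\sqrt{\log2m}$.

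## 8 Discussion

The unichain relaxation cannot be dropped from Theorem 4. By (G1), the set $K$ is a proper closed subset of $S$, so even stochastic policies are not recurrent on all states. The assumption $b\ge2$ is also needed. For $b=1$, with probability bounded away from zero, some state has a self-loop action and some $x\in\mathcal X$ gives it frequency $3/4$. A deterministic unichain policy gives it frequency either $1$ or at most $1/2$.

Our guarantees are additive, and we have not optimized $c$. Theorem 4 does not resolve intervals of width $O(1/n)$, such as those in the experiments of [Velasquez, 2019], and its perturbation need not preserve a zero-frequency specification exactly. We also do not know the best possible error for a single label. Finally, $\kappa$ counts short cycles caused by the environment as well as those caused by the policy. A bound that separates the two would apply to more MDPs.

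## 9 Conclusion

Keeping the last action of a recurrent stochastic policy gives a deterministic unichain policy with the correct steady state in expectation. Loop erasure bounds its error in terms of the original policy, and the bound is optimal when there are many labels. On the sparse random MDPs of Definition 8, this closes the gap between stochastic and deterministic unichain synthesis up to a polynomially small additive error for any polynomial number of labels.
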